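\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}

\newcommand*{\lt}{L_2(\mathbb R)}
\newcommand*{\Wr}{W_2^r(\mathbb R)}
\newcommand*{\iR}{\int_{\mathbb R}}
\newcommand*{\ve}{\varepsilon}
\newcommand*{\wf}{\widehat\varphi}

\begin{document}
\begin{frontmatter}
\title{A short proof of Osipenko's theorem on optimal recovery from random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Osipenko found the error of optimal recovery and an optimal method for a multiplication operator on a weighted ball in $\lt$, when the data are unbiased random functions with a given bound on the pointwise variance. We give a short proof of this theorem under its original assumptions of continuity, evenness, monotonicity and growth. The noise in the lower bound is a random change of signs, and one substitution in a finite sum takes it out of the argument of the recovery method. Both bounds then follow from the bias--variance identity. The applications to derivatives and to the heat equation are included.
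\end{abstract}

\begin{keyword}
optimal recovery \sep random functions \sep minimax estimation \sep Fourier transform
\MSC[2010] 41A65 \sep 41A46 \sep 60G35 \sep 62C20
\end{keyword}
\end{frontmatter}

\section{Introduction}

The error in the data of a recovery problem may be deterministic or random. For the deterministic theory we refer to \cite{MR}, \cite{Pl}. Recovery from random vectors was studied in \cite{Pi}, \cite{DLM}, \cite{Wi}, \cite{Wi1}, \cite{Kr}, \cite{MO}. Osipenko \cite[Theorem~1]{Os} treated data that are random functions of bounded variance. Under the assumptions recalled in Section~2, he showed that an explicit linear method of recovering a multiplication operator is optimal among all methods.

The proof in \cite{Os} is the only earlier proof of this theorem that we know. Most of it is devoted to the lower bound. There the noise erases pieces of a step function, and the error is estimated for each pattern of erasures. This gives a finite-dimensional extremal problem, which is carried over to the line by Riemann sums and two perturbation arguments.

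Our noise changes signs and erases nothing. The sign patterns form a group, so a substitution moves the noise from the data to the function being recovered. The lower bound is then just a variance. No cases and no auxiliary extremal problem arise, and the only limit is the monotone approximation of a function by simple functions.

The ingredients are classical. Averaging over signs is used in \cite{Os} and is a standard device of minimax theory. Two-point distributions served as least favourable ones already in \cite{HL}. Our substitution expresses the symmetry of a pair of correlated random signs (see \cite[\S2.4]{OD}). The upper bound is the usual computation for Pinsker's filter \cite{Pi}; it is that of \cite{Os} with shorter algebra. The contribution of this paper is the proof of the lower bound.

\section{General setting}

We recall the problem of \cite{Os}, writing $\|\cdot\|$ for the norm of $\lt$. Let $\nu$ and $\mu$ be continuous functions on $\mathbb R$ with $\nu>0$ and $|\mu|>0$ almost everywhere. Suppose that the operator $\Lambda x=\mu x$ maps the class
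$$W=\biggl\{\,x\in\lt:\iR\nu|x|^2\,dt\le1\,\biggr\}$$
into $\lt$. For $\delta>0$ and $x\in W$ the admissible data are the random functions from the set
$$Y_\delta(x)=\{\,y_\xi\in\lt:\mathbb My_\xi=x,\ \mathbb Dy_\xi\le\delta^2\,\},$$
where the mean $\mathbb M$ and the variance $\mathbb D$ are taken pointwise in $t$.\footnote{The definition in \cite{Os} has $\delta$ in place of $\delta^2$. This is a misprint: the theorem and its proof there refer to the bound $\delta^2$.} A method is any mapping $\varphi\colon\lt\to\lt$. Its error and the error of optimal recovery are
\begin{gather*}
e(\Lambda,W,\delta,\varphi)=\sup_{x\in W,\ y_\xi\in Y_\delta(x)}\bigl(\mathbb M\|\Lambda x-\varphi(y_\xi)\|^2\bigr)^{1/2},\\
E(\Lambda,W,\delta)=\inf_\varphi e(\Lambda,W,\delta,\varphi).
\end{gather*}
A method attaining the infimum is optimal.

As in \cite{Os}, it is part of the setting that $\mathbb M$ may be interchanged with integration in $t$ (for jointly measurable data this is the Fubini--Tonelli theorem). Integrating the equality $\mathbb M|\zeta|^2=|\mathbb M\zeta|^2+\mathbb D\zeta$ therefore gives the bias--variance identity
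\begin{equation}\label{bv}
\mathbb M\|my_\xi-g\|^2=\|m\,\mathbb My_\xi-g\|^2+\iR|m|^2\,\mathbb Dy_\xi\,dt
\end{equation}
for nonrandom $m\in L_\infty(\mathbb R)$ and $g\in\lt$. For general data we use \eqref{bv} only in the upper bound, exactly as \cite{Os} does. The data in the lower bound have finitely many realizations, so no question of interchange or of measurability of $\varphi$ arises there.

The remaining assumptions of \cite{Os} are as follows. The functions $|\mu|$ and $\nu$ are even, the ratio $|\mu|/\sqrt\nu$ decreases on $(0,+\infty)$, and
$$f(s)=\int_{|t|\le s}\left(\frac{\sqrt{\nu(s)}}{|\mu(s)|}\frac{|\mu(t)|}{\sqrt{\nu(t)}}-1\right)\nu(t)\,dt$$
tends to $+\infty$ as $s\to+\infty$. The ratio may be unbounded near zero. Since $f$ is continuous and $f(+0)=0$, there is $t_\delta>0$ with $f(t_\delta)=\delta^{-2}$. With $c_+=\max\{c,0\}$, put
\begin{equation}\label{al}
\lambda=\frac{|\mu(t_\delta)|}{\sqrt{\nu(t_\delta)}},\qquad
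\alpha(t)=\biggl(1-\lambda\frac{\sqrt{\nu(t)}}{|\mu(t)|}\biggr)_+.
\end{equation}

\begin{theorem}[Osipenko]\label{T1}
Under the above assumptions, for every $\delta>0$
$$E(\Lambda,W,\delta)=\delta\biggl(\int_{|t|\le t_\delta}|\mu(t)|^2\alpha(t)\,dt\biggr)^{1/2},$$
and the method $\wf(y_\xi)=\alpha\mu y_\xi$ is optimal.
\end{theorem}

\begin{proof}
Set $\alpha=0$ on the null set where $\mu\nu=0$, so that $0\le\alpha<1$ everywhere. By evenness and monotonicity, $\alpha=0$ for $|t|>t_\delta$, and $1-\alpha=\lambda\sqrt\nu/|\mu|$ for almost all $|t|\le t_\delta$. Hence the equation $f(t_\delta)=\delta^{-2}$ says that
\begin{equation}\label{one}
\delta^2\iR\frac{\alpha}{1-\alpha}\,\nu\,dt=1.
\end{equation}

1. The lower bound. Fix a simple function $a$ (measurable, with finitely many values) such that $0\le a\le\alpha$. Let $G$ be the set of functions $\ve\colon\mathbb R\to\{-1,1\}$ that are constant on each level set of $a$. It is a finite group under multiplication. Take $\xi$ uniformly distributed on $[-1,1]$ and put
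$$\sigma_\xi(t)=\begin{cases}1,&\xi\le\sqrt{a(t)},\\-1,&\xi>\sqrt{a(t)},\end{cases}
\qquad h=\frac{\delta}{\sqrt{1-a}}\,\chi_{\{a>0\}},$$
where $\chi$ denotes the indicator function. Then $\sigma_\xi\in G$, $\mathbb M\sigma_\xi=\sqrt a$, $\mathbb D\sigma_\xi=1-a$, and $h$ is bounded with bounded support.

For each $\ve\in G$ the random function $h\ve\sigma_\xi$ has mean $x_\ve=\sqrt a\,h\ve$ and variance $\delta^2\chi_{\{a>0\}}$. Since
$$|x_\ve|^2=\frac{\delta^2a}{1-a}\le\frac{\delta^2\alpha}{1-\alpha},$$
equality \eqref{one} gives $x_\ve\in W$. Thus $h\ve\sigma_\xi\in Y_\delta(x_\ve)$ is admissible, and for any method $\varphi$
\begin{align*}
e^2(\Lambda,W,\delta,\varphi)
&\ge\frac1{|G|}\,\mathbb M\sum_{\ve\in G}\|\mu\sqrt a\,h\ve-\varphi(h\ve\sigma_\xi)\|^2\\
&=\frac1{|G|}\,\mathbb M\sum_{\ve\in G}\|\mu\sqrt a\,h\ve\sigma_\xi-\varphi(h\ve)\|^2
\ge\delta^2\iR|\mu|^2a\,dt.
\end{align*}
The equality is the substitution $\ve\mapsto\ve\sigma_\xi$, which permutes $G$ for each fixed $\xi$; note that $\sigma_\xi^2=1$. The last inequality is \eqref{bv} with $y_\xi=h\ve\sigma_\xi$, $m=\mu\sqrt a$ and the nonrandom function $g=\varphi(h\ve)$. Letting $a$ increase to $\alpha$, we obtain by monotone convergence
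$$E^2(\Lambda,W,\delta)\ge\delta^2\iR|\mu|^2\alpha\,dt.$$

2. The upper bound. The function $\alpha\mu$ is bounded, so $\wf$ is a method. By \eqref{al}, $|\mu|^2(1-\alpha)^2\le\lambda^2\nu$ almost everywhere, with equality where $\alpha>0$. Hence, by \eqref{one}, every $x\in W$ satisfies
$$\|(1-\alpha)\mu x\|^2\le\lambda^2=\delta^2\iR\frac{\alpha}{1-\alpha}\,\lambda^2\nu\,dt
=\delta^2\iR|\mu|^2\alpha(1-\alpha)\,dt.$$
For $y_\xi\in Y_\delta(x)$, identity \eqref{bv} with $m=\alpha\mu$ and $g=\mu x$ now gives
$$\mathbb M\|\wf(y_\xi)-\Lambda x\|^2\le\|(1-\alpha)\mu x\|^2+\delta^2\iR|\mu|^2\alpha^2\,dt
\le\delta^2\iR|\mu|^2\alpha\,dt.$$
This coincides with the lower bound, which proves both assertions.
\end{proof}

We turn to the two applications given in \cite{Os}.

\section{Recovery of functions and their derivatives}

Let $r\ge1$ be an integer, and let $\Wr$ be the class of functions $x\in\lt$ with locally absolutely continuous $x^{(r-1)}$ and $\|x^{(r)}\|\le1$. Let $F$ be the unitary Fourier transform. The task is to recover $x^{(k)}$ in $\lt$, for $x\in\Wr$, from a random function with mean $Fx$ and variance at most $\delta^2$. The error of optimal recovery $E(D^k,\Wr,\delta)$ is defined as in Section~2. For the normalization $\|Fx\|^2=2\pi\|x\|^2$, replace $\delta$ by $\delta/\sqrt{2\pi}$ in the answers of this section and the next.

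By Plancherel's theorem, for $0\le k<r$ this is the problem of Section~2 with $\nu(t)=t^{2r}$ and $\mu(t)=(it)^k$. Here $\alpha(t)=(1-|t/t_\delta|^{r-k})_+$ and
$$f(s)=\frac{2(r-k)s^{2r+1}}{(2r+1)(r+k+1)},\qquad
\iR|\mu|^2\alpha\,dt=\frac{2(r-k)t_\delta^{2k+1}}{(2k+1)(r+k+1)}.$$
So Theorem~\ref{T1} takes the following form.

\begin{theorem}[cf.\ {\cite[Theorem~2]{Os}}]
Let $0\le k<r$ be integers and $\delta>0$. Then
$$E(D^k,\Wr,\delta)=\sqrt{\frac{2r+1}{2k+1}}\;t_\delta^{k-r},\qquad
t_\delta=\left(\frac{(2r+1)(r+k+1)}{2\delta^2(r-k)}\right)^{\frac1{2r+1}},$$
and the method $\wf(y_\xi)=F^{-1}\bigl((it)^k(1-|t/t_\delta|^{r-k})_+\,y_\xi(t)\bigr)$ is optimal.
\end{theorem}

Accordingly, the exponent $\frac{r-k}{2(2r+1)}$ in the error formula of \cite[Theorem~2]{Os} should read $\frac{r-k}{2r+1}$.

In this example the limit of $|x_\ve|$ as $a$ increases to $\alpha$ is $\delta\sqrt{\alpha/(1-\alpha)}$, which is unbounded and does not belong to $\lt$. This needs no separate treatment, since the proof above tests a method only on simple functions.

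\section{Recovery of the solution of the heat equation}

Let $u(T,\cdot)$ be the solution at time $T>0$ of the heat equation on the line with initial value $u_0\in\Wr$, so that $Fu(T,\cdot)(t)=e^{-t^2T}Fu_0(t)$. Denote by $E(T,\Wr,\delta)$ the error of optimal recovery of $u(T,\cdot)$ from a random function with mean $Fu_0$ and variance at most $\delta^2$. Plancherel's theorem leads to the problem of Section~2 with $\nu(t)=t^{2r}$ and $\mu(t)=e^{-t^2T}$. The function
$$f(s)=2s^re^{s^2T}\int_0^st^re^{-t^2T}\,dt-\frac{2s^{2r+1}}{2r+1}$$
tends to $+\infty$, so Theorem~\ref{T1} applies.

\begin{theorem}[cf.\ {\cite[Theorem~3]{Os}}]
Let $r\ge1$ be an integer, $T>0$, $\delta>0$ and $f(t_\delta)=\delta^{-2}$. With $\alpha(t)=\bigl(1-|t/t_\delta|^re^{(t^2-t_\delta^2)T}\bigr)_+$ we have
$$E(T,\Wr,\delta)=\delta\biggl(\int_{|t|\le t_\delta}e^{-2t^2T}\alpha(t)\,dt\biggr)^{1/2},$$
and the method $\wf(y_\xi)=F^{-1}\bigl(e^{-t^2T}\alpha(t)y_\xi(t)\bigr)$ is optimal.
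\end{theorem}

\begin{thebibliography}{99}

\bibitem{DLM} D.~L.~Donoho, R.~C.~Liu, B.~MacGibbon, Minimax risk over hyperrectangles, and implications, Ann. Statist. 18 (3) (1990) 1416--1437.

\bibitem{HL} J.~L.~Hodges, Jr., E.~L.~Lehmann, Some problems in minimax point estimation, Ann. Math. Statist. 21 (2) (1950) 182--197.

\bibitem{Kr} K.~Yu.~Krivosheev, On optimal recovery of values of linear operators from information known with a stochastic error, Sb. Math. 212 (11) (2021) 1588--1607.

\bibitem{MO} I.~S.~Maksimova, K.~Yu.~Osipenko, Optimal recovery of a solution of a system of linear differential equations from initial information given with a random error, Sb. Math. 216 (4) (2025) 515--537.

\bibitem{MR} C.~A.~Micchelli, T.~J.~Rivlin, A survey of optimal recovery, in: Optimal Estimation in Approximation Theory, Plenum Press, New York, 1977, pp.~1--54.

\bibitem{OD} R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, Cambridge, 2014.

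\bibitem{Os} K.~Yu.~Osipenko, Optimal recovery of linear operators from information of random functions, arXiv:2405.11363 (2024).

\bibitem{Pi} M.~S.~Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (2) (1980) 120--133.

\bibitem{Pl} L.~Plaskota, Noisy Information and Computational Complexity, Cambridge University Press, Cambridge, 1996.

\bibitem{Wi} M.~Wilczy\'nski, Minimax estimation in linear regression with ellipsoidal constraints, J. Stat. Plann. Inference 137 (1) (2007) 79--86.

\bibitem{Wi1} M.~Wilczy\'nski, Minimax estimation over ellipsoids in $\ell_2$, Statistics 42 (2) (2008) 95--100.

\end{thebibliography}

\end{document}
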